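# When Are the Transients of a Distributed Optimization Algorithm Incentive Compatible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an optimization algorithm drives physical processes, the agents bear their costs throughout its transient. We ask whether payments can make the algorithm optimal for each selfish agent, as measured by that agent's own discounted cost. For augmented primal-dual algorithms, suitable payments bound the gain from deviating by the value function of the associated inverse optimal control problem. On consensus problems, no payments do better in the worst case, up to a factor depending on the algorithm, graph and discount rate. We then prove a general impossibility theorem for consensus problems in dimension at least two: no smooth, finite-dimensional, first-order algorithm without feed-forward that converges locally uniformly is incentive compatible, even if it is nonlinear, time-varying and centralized. In contrast, pure feed-forward with a linearly growing gain is exactly incentive compatible on all smooth convex problems with a KKT point. Its integrated squared speed and KKT residual is also within a factor $2\sqrt2$ of that of the best centralized control that knows the problem. This algorithm contains an algebraic loop. An explicit distributed version has an arbitrarily small gain from deviating and a factor below $3$.

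## 1 Introduction

Primal-dual dynamics began as a model of price adjustment among self-interested agents [3]. They now serve as feedback controllers in communication networks and power systems [4, 5]. There the primal variables are data rates or power outputs, so each point of the trajectory is implemented and paid for.

Hallinan and Lestas [1] showed that a broad class of augmented primal-dual algorithms, introduced in [2], solves an optimal control problem. The cost functional is a sum of local terms, and the value function is the total storage of the network. This suggests a further question. The agents in these applications have different owners, and each cares about the integral of its own objective along the trajectory. Can the algorithm be made optimal for each of them? A related question is whether it minimizes the total of these operating costs plus some penalty on effort. We obtain three results.

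1. **The value function measures manipulability (Theorem 2).** Under suitable payments, no agent gains more than the initial storage by deviating from an augmented algorithm. On consensus problems, every payment rule allows a gain of a fixed fraction of this amount for some quadratic costs. The fraction depends on the algorithm, graph and discount rate.

2. **The obstruction is general (Theorem 3).** Consider consensus problems in dimension at least two, and any smooth differential equation driven by the values and gradients of the costs at the current decisions. If it has no feed-forward and converges locally uniformly, no payments make it incentive compatible. Nor does any cost-independent effort penalty make it optimal for the operating cost.

3. **Time-varying feed-forward removes the obstruction (Theorem 4).** Freezing the integrators and increasing the feed-forward gain linearly gives an exactly incentive compatible algorithm for all smooth convex problems with a KKT point, including those with inequality constraints. For a fixed quadratic transient cost, it is within a factor $2\sqrt2$ of centralized optimal control, whatever the network, the objectives and the initial state. It contains a network-wide algebraic loop, which can be removed with arbitrarily small losses in both guarantees.

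The incentive problem for price mechanisms goes back to Hurwicz [6]. Groves payments [7] and their relatives have been combined with iterative and distributed algorithms in [8, 9, 10]; see [11] for a recent design. That line of work mainly concerns the allocation at which an algorithm terminates. The dynamic pivot mechanism [12] accounts for payoffs over time, but implements an optimal policy computed from reported types. The closest precedents for Theorem 3 are the results that truthful bandit auctions must separate exploration from exploitation [13, 14]. They concern finitely many alternatives and one private number per agent. Our negative results start from the standard envelope and cycle conditions [15].

Variational principles for gradient dynamics place the objective inside the effort term [16, 17], or assert stationarity of an action [18]. Optimal algorithms for a fixed cost functional are studied in [19], and competitive ratios for linear-quadratic control in [20]. The dynamics in Theorem 4 are themselves known: they are the resolvent path of the KKT operator, whose points are proximal augmented Lagrangian steps [22], and the anchor flow of [21]. To our knowledge, their incentive properties and their comparison with optimal control have not been stated before.

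Section 2 describes the problem, the algorithms and the game. Section 3 gives the limits on incentives, Section 4 treats the feed-forward algorithm, and Section 5 concludes. The proofs are in the appendices.

#### Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(0,\infty)$, and $N_K$ for the normal cone of a convex set $K$. The expression $[\sigma]^+_\tau$ equals $0$ if $\tau=0$ and $\sigma<0$, and equals $\sigma$ otherwise. A discount rate $r>0$ is fixed throughout.

## 2 Augmented Distributed Optimization with Selfish Agents

### 2.1 Static Optimization Problem

Each agent $i$ in a finite set $\mathcal V$ has a decision $\theta_i\in\mathbb R^n$ and a private cost $F_i$. The network problem is

$$
\min_\theta\ F(\theta)=\sum_{i\in\mathcal V}F_i(\theta_i)\quad\text{s.t.}\quad G_j(\theta)\le0\ \ (j\in\mathcal I),\qquad G_j(\theta)=0\ \ (j\in\mathcal E). \tag{1}
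$$

All functions are convex with locally Lipschitz gradients. The constraints are finite in number and public, and those in $\mathcal E$ are affine. The *consensus problem* is the case in which the only constraints are $\theta_p-\theta_q=0$ along the edges of a connected graph with at least two nodes.

Let $K=\mathbb R_{\ge0}^{\mathcal I}\times\mathbb R^{\mathcal E}$ and $L(\theta,\lambda)=F(\theta)+\lambda^TG(\theta)$. For $z=(\theta,\lambda)$ with $\lambda\in K$, define

$$
T(z)=\big(\nabla_\theta L(\theta,\lambda),\ -G(\theta)+N_K(\lambda)\big),\qquad \operatorname{res}(z)=\operatorname{dist}(0,T(z)).
$$

The operator $T$ is maximal monotone [22], and its zeros are the KKT points. We assume that a KKT point exists and denote the optimal value by $F^*$.

### 2.2 Augmented Algorithm

With $\phi_i=-\nabla_{\theta_i}L(\theta,\lambda)$, the algorithms of [1, 2] are

$$
\begin{aligned}
\dot\xi_{ik}&=b_{ik}\phi_i-a_{ik}\xi_{ik}, &\theta_i&=\textstyle\sum_k\xi_{ik}+d_i\phi_i,\\
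\dot\tau_{jk}&=[\hat b_{jk}G_j(\theta)-\hat a_{jk}\tau_{jk}]^+_{\tau_{jk}},\qquad &\lambda_j&=\textstyle\sum_k\tau_{jk}+\hat d_j\max\{0,G_j(\theta)\}.
\end{aligned}\tag{2}
$$

Each sum is finite and starts at $k=1$. We have $a_{i1}=\hat a_{j1}=0$, the feed-forward gains $d_i,\hat d_j$ are non-negative, and all other parameters are positive. For $j\in\mathcal I$, $\tau_{jk}(0)\ge0$. For $j\in\mathcal E$, the projection is omitted and $\max\{0,G_j\}$ is replaced by $G_j$.

The storage functions centered at a KKT point $(\theta^*,\lambda^*)$ are

$$
V_\theta=\sum_i\Big(\frac{|\xi_{i1}-\theta_i^*|^2}{2b_{i1}}+\sum_{k\ge2}\frac{|\xi_{ik}|^2}{2b_{ik}}\Big),\qquad
V_\lambda=\sum_j\Big(\frac{(\tau_{j1}-\lambda_j^*)^2}{2\hat b_{j1}}+\sum_{k\ge2}\frac{\tau_{jk}^2}{2\hat b_{jk}}\Big).
$$

Their sum is the value function in [1]. We write $V_0$ for its initial value, minimized over the KKT points.

### 2.3 Selfish Agents

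The network updates the prices $\lambda$ as prescribed. An agent *obeys* if it runs its part of the algorithm with its true cost and, when asked, reports its running cost $F_i(\theta_i(t))$ truthfully. It may instead use any locally bounded decisions and reports for which the interconnection has a solution. Its total cost is

$$
C_i=\int_0^\infty e^{-rt}F_i(\theta_i(t))\,dt+P_i. \tag{3}
$$

The payment $P_i$ may be any function of the complete record of signals that is finite on obedient runs. When $P_i$ is specified by a rate $p_i(t)$, we read (3) as the upper limit of the finite-horizon integrals of $e^{-rt}(F_i+p_i)$.

The *gain* from a deviation is the decrease in $C_i$ that it produces while the other agents obey. We consider two properties of an algorithm.

- It is **incentive compatible** if there is one payment rule under which no agent has a positive gain, whatever the costs. Obedience is then an ex post Nash equilibrium.
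- It is **optimal for the operating cost** if, whatever the costs, the obedient run attains a finite minimum of $\int_0^\infty e^{-rt}F(\theta)\,dt+E$. The effort functional $E$ and the set of competing runs are arbitrary, but may not depend on the costs.

Fix an agent $i$ and the costs of the others. Let $\theta^f(t)$ be its obedient decision when $F_i=f$, and put

$$
\langle h\rangle_f=\int_0^\infty e^{-rt}h(\theta^f(t))\,dt.
$$

Our negative results use only one kind of deviation, in which an agent with cost $f$ *mimics* another cost $f'$ by behaving as though it were the true one.

**Lemma 1.** *Let $f$ range over a convex set of costs for which $\theta^f$ is bounded. If the algorithm has either of the two properties above, there is a real-valued function $P$ such that*

$$
U(f):=\langle f\rangle_f+P(f)=\min_{f'}\big(\langle f\rangle_{f'}+P(f')\big). \tag{4}
$$

*The function $U$ is concave, and $\frac{d}{d\alpha}U(f+\alpha h)=\langle h\rangle_{f+\alpha h}$ wherever the right side is continuous in $\alpha$.*

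#### Example

Take a single agent with $f=\frac12M\theta^2-c\theta$, running $\dot\theta=-\nabla f(\theta)$ from $\theta(0)=0$. Lemma 1 would give

$$
\partial_cU=-\frac{c}{r(r+M)},\qquad \partial_MU=\frac{c^2}{r(r+M)(r+2M)}.
$$

The mixed partial derivatives differ by $c/\big((r+M)^2(r+2M)\big)$, so no such $U$ exists. A charge can deter the agent from exaggerating its cost in order to move faster, but no charge deters all misrepresentations at once.

## 3 Limits on Incentives During the Transient

### 3.1 The Augmented Class

The first result is proved in Appendix A.

**Theorem 2.** *Consider any algorithm of the form (2), with a fixed initial state.*

*(i) Under the payment rate $p_i=\sum_{l\ne i}F_l(\theta_l)+\lambda^TG(\theta)$, no agent gains more than $V_0$ from any deviation, for every problem (1).*

*(ii) For the consensus problem and any agent $i$, there is $\gamma>0$, depending on the algorithm, the graph and $r$, with the following property. For every payment rule, there are strongly convex quadratic costs with arbitrarily large $V_0$ for which agent $i$ gains at least $\gamma V_0$ by mimicking another quadratic cost.*

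*In particular, on the consensus problem, (2) is neither incentive compatible nor optimal for the operating cost.*

### 3.2 General First-Order Dynamics

One might hope to escape Theorem 2 with nonlinear compensators, time-varying gains or a central coordinator. Once the other agents' costs are fixed, such a design without feed-forward takes the form

$$
\dot x=X\big(t,x,f(\theta_i),\nabla f(\theta_i)\big),\qquad \theta_i=Y(t,x),\qquad x(0)=x_0. \tag{5}
$$

Here $f=F_i$, the finite-dimensional state $x$ describes the whole network, and $X,Y,x_0$ do not depend on $f$. Let $\mathcal F$ be the set of strongly convex $C^\infty$ functions on $\mathbb R^n$. The next result is proved in Appendix B.

**Theorem 3.** *Consider the consensus problem with $n\ge2$. Fix costs in $\mathcal F$ for all agents other than $i$, and let $\theta^*(f)$ be the optimal common decision when $F_i=f\in\mathcal F$. Suppose that:*

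*(a) the obedient decision $\theta^f$ is generated on $[0,\infty)$ by (5), with $X$ and $Y$ of class $C^\infty$;*

*(b) $\theta^f(t)\to\theta^*(f)$ as $t\to\infty$, uniformly when $f$ ranges over a compact subset of $\mathcal F$ in a finite-dimensional affine space of functions.*

*Then the algorithm is neither incentive compatible nor optimal for the operating cost.*

### 3.3 Intuition

Both theorems rest on an identity that follows from Lemma 1. Add a small tilt to the cost, and let $y_M(t)$ be the response when the curvature in that direction has been increased by $M$. Equality of the mixed derivatives of $U$ requires

$$
\frac{d}{dM}\int_0^\infty e^{-rt}y_M\,dt=\int_0^\infty e^{-rt}y_M^2\,dt. \tag{6}
$$

For a linear time-invariant algorithm, the two sides differ by exactly the discounted variance of $y_M$. Any transient in the response therefore violates (6).

For (5), we tilt the cost across a short piece of the trajectory. The response then solves a linear differential equation on a finite interval, so it is analytic in $M$ on the whole real line. But (6) implies the Riccati inequality $m'\ge rm^2$ for $m=\int e^{-rt}y_M\,dt$, and every nonzero solution of this inequality blows up. Hence $m=0$. Concavity of $U$ then prevents the trajectory from moving sideways when the cost changes, and in dimension two or more this is incompatible with finding the optimum.

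### 3.4 Discussion

In [1], the objectives enter the control problem through the controlled dynamics and through Bregman divergences. In [16, 17], they enter through a convex conjugate. Theorems 2 and 3 show that some such dependence is unavoidable for the algorithms they cover: the objectives cannot enter through the discounted operating cost alone.

Some restriction like those in Theorem 3 is needed. For $n=1$, let the agents start in consensus, move together at unit speed toward the optimum, and stop there. This discontinuous rule minimizes $F$ at every time among paths of speed at most one.

The proof also points to a way out in every dimension. A feed-forward gain $d$ gives the response $y_M=-d/(1+dM)$, which has the required pole and satisfies (6).

## 4 A Feed-Forward Algorithm

### 4.1 Control Formulation

Fix $z_0=(\theta_0,\lambda_0)$ with $\lambda_0\in K$. Let $d(t)=\sqrt2\,t$ and $\varepsilon\in[0,\frac12]$, and consider

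$$
\varepsilon t\,\dot\theta_i=\theta_{i0}-\theta_i+d(t)\phi_i,\qquad
\varepsilon t\,\dot\lambda_j=\big[\lambda_{j0}-\lambda_j+d(t)G_j(\theta)\big]^+_{\lambda_j}, \tag{7}
$$

with no projection for $j\in\mathcal E$. Equivalently,

$$
0\in\varepsilon t\dot z+z-z_0+d(t)T(z),\qquad z(0)=z_0. \tag{8}
$$

For $\varepsilon=0$ this is pure feed-forward: $\theta_i=\theta_{i0}+d(t)\phi_i$, and $\lambda_j=\max\{0,\lambda_{j0}+d(t)G_j(\theta)\}$ for $j\in\mathcal I$. For $\varepsilon>0$ it is an explicit algorithm with the communication pattern of (2) and a common clock.

The payments use the proximal augmented Lagrangian penalty

$$
\Pi_t(\theta)=\frac{|\theta-\theta_0|^2}{2d(t)}+\max_{\lambda\in K}\Big(\lambda^TG(\theta)-\frac{|\lambda-\lambda_0|^2}{2d(t)}\Big).
$$

This is a sum of terms belonging to individual agents and constraints.

Incentive compatibility would be of little use if it required a poor transient. We therefore compare (7) with optimal control for the cost

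$$
J(\zeta)=\int_0^\infty\big(|\dot\zeta|^2+\operatorname{res}(\zeta)^2\big)\,dt,\qquad J^*=\inf_\zeta J(\zeta). \tag{9}
$$

The infimum is over all locally absolutely continuous primal-dual paths from $z_0$ with prices in $K$. These paths may be chosen centrally, with complete knowledge of the problem. Unlike the functional in [1], $J$ contains no parameter of the algorithm. The following result is proved in Appendix C.

**Theorem 4.** *Consider any problem (1) with a KKT point, and let $\varepsilon\in[0,\frac12]$. Let $z^*$ be the KKT point nearest to $z_0$, and put $R=|z_0-z^*|$.*

*(i) The inclusion (8) has a unique solution. It converges to $z^*$ and satisfies*

$$
|\dot z|\le\sqrt2\,\operatorname{res}(z_0)\ \text{ a.e.},\qquad \operatorname{res}(z(t))\le\frac{\sqrt2\,R}{(1-\varepsilon)t}.
$$

*(ii) Its transient cost satisfies*

$$
J(z)\le 2\sqrt2\,\frac{4+\varepsilon}{(2-\varepsilon)^2}\,J^*.
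$$

*The factor is $2\sqrt2$ for $\varepsilon=0$, and is below $3$ for $\varepsilon\le0.04$.*

*(iii) Under the payment rate $p_i=\sum_{l\ne i}F_l(\theta_l)+\Pi_t(\theta)$, no agent gains more than $\varepsilon^2J^*/r$ from any deviation. For $\varepsilon=0$, the algorithm is incentive compatible and optimal for the operating cost, for all $r>0$ simultaneously.*

Existence, convergence and a rate of order $1/t$ are known for these dynamics [21]. Part (i) records the estimates that we need.

### 4.2 Discussion

The bound $V_0$ in Theorem 2 can be reduced by raising the gains of (2), but this increases the effort. For example, gradient flow with gain $b$ on $f=\theta^2/2$ has $V_0=\theta_0^2/(2b)$ and $J/J^*=(b+b^{-1})/2$. In (7), the bound on the gain from deviating tends to zero with $\varepsilon$, while the speed and the ratio $J/J^*$ stay bounded. What grows instead is the internal loop gain $\sqrt2/\varepsilon$.

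At $\varepsilon=0$, the equations are local but must hold simultaneously across the network. Theorem 3 shows that, under its hypotheses, some feed-forward is necessary for exact incentive compatibility. It does not decide whether a nonlinear or time-varying design could manage with feed-forward inside each agent only.

The payments are of Groves type [7] and can be settled after the run. They are not budget balanced, and the guarantees concern unilateral deviations.

We do not claim that the factor $2\sqrt2$ is optimal. For two agents with zero costs, the algorithm with $\varepsilon=0$ has ratio $\pi/\sqrt2\approx2.22$. On the same problem, the unaugmented primal-dual algorithm oscillates forever and has $J=\infty$.

## 5 Conclusion

The value function of an augmented primal-dual algorithm has an economic meaning. It bounds what a selfish agent can gain during the transient, and on consensus problems this bound has the right order. In dimension two or more, no smooth, locally uniformly convergent first-order dynamics without feed-forward can eliminate the gain. Feed-forward with a growing gain eliminates it on all smooth convex problems with a KKT point, while staying within a universal factor of centralized optimal control for the cost (9).

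## A Proof of Lemma 1 and Theorem 2

### A.1 Proof of Lemma 1

If the algorithm is incentive compatible, let $P(f')$ be the payment of agent $i$ on the obedient run for $f'$. An agent with cost $f$ that mimics $f'$ produces that run, so its total cost is $\langle f\rangle_{f'}+P(f')$. This gives (4).

If the algorithm is optimal for the operating cost, let $P(f')$ be the sum of $E$ and the other agents' operating costs on that run. The run is a competitor for every $f$, so (4) holds again.

By (4), $U$ is a minimum of affine functions and is therefore concave. Also,

$$
\langle f'-f\rangle_{f'}\le U(f')-U(f)\le\langle f'-f\rangle_f,
$$

which gives the derivative. ∎

### A.2 Proof of Theorem 2

Step 1 proves (i), and Steps 2–4 prove (ii).

**Step 1:** Center the storage at a KKT point attaining $V_0$. With the stated payments, agent $i$ has running cost $L(\theta,\lambda)$. If all agents obey, then (2) and convexity give

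$$
\dot V_\theta\le(\theta-\theta^*)^T\phi\le L(\theta^*,\lambda)-L(\theta,\lambda)\le F^*-L(\theta,\lambda).
$$

The dual dynamics give, however $\theta$ is generated,

$$
\dot V_\lambda\le(\lambda-\lambda^*)^TG(\theta)=L(\theta,\lambda)-L(\theta,\lambda^*)\le L(\theta,\lambda)-F^*.
$$

The first inequality in each line is the passivity inequality of [2]. The decay and feed-forward terms have the favorable sign, and so do the projections because $\lambda^*\in K$.

For $V\ge0$, integration by parts gives $\int_0^{t}e^{-rs}\dot V\,ds\ge-V(0)$. Thus obedience costs at most $F^*/r+V_\theta(0)$, and any deviation costs at least $F^*/r-V_\lambda(0)$. This proves (i).

**Step 2:** Give agent $i$ the cost $\frac12M|\theta_i|^2-c\,\theta_i^1$, where $M\in[1,2]$ and $\theta_i^1$ is the first coordinate. Give every other agent the cost $\frac12\bar M|\theta_l|^2$, with $\bar M$ chosen in Step 3.

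The system is now linear. Its algebraic loop is well posed, because $I+DS$ is invertible whenever $D$ and $S$ are positive semidefinite. The decision of agent $i$ is a free response plus $c\,y_M(t)$ in the first coordinate, where $y_M$ is the step response from the zero state. Since $V_\theta+V_\lambda$ is nonincreasing, both responses are bounded uniformly in $t$ and $M$. Hence

$$
m(M)=\int_0^\infty e^{-rt}y_M\,dt,\qquad \sigma(M)=\int_0^\infty e^{-rt}y_M^2\,dt
$$

are continuous.

Let $\mathcal A$ be the incidence matrix. Let $N(s)$ and $Q(s)$ be diagonal, with entries $\sum_kb_{lk}/(s+a_{lk})+d_l$ and $\sum_k\hat b_{jk}/(s+\hat a_{jk})+\hat d_j$, where $j$ ranges over the constraints on the first coordinate. Write $M_i=M$ and $M_l=\bar M$ for $l\ne i$. For $s>0$, the Laplace transform of $y_M$ is $H_M(s)/s$, where

$$
H_M(s)=\big(B(s)^{-1}\big)_{ii},\qquad B(s)=N(s)^{-1}+\mathcal AQ(s)\mathcal A^T+\operatorname{diag}(M_l).
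$$

The parameter $M$ occurs only in the entry $B_{ii}$. By the Schur complement formula, $m(M)=1/\big(r(\kappa+M)\big)$ for some $\kappa>0$ independent of $M$. Therefore $m'=-rm^2$, and

$$
\sigma+m'=\int_0^\infty e^{-rt}(y_M-rm)^2\,dt. \tag{10}
$$

**Step 3:** We choose $\bar M$ so that (10) is positive. It suffices that $H_M$ be nonconstant. We use the formula $H_M(s)=\max_x\big(2x_i-x^TB(s)x\big)$.

As $s\to0$, $N(s)^{-1}\to0$ and every diagonal entry of $Q(s)$ tends to infinity. The maximizers stay bounded and approach the constant vectors. Hence

$$
H_M(s)\to\frac1{\sum_lM_l}\in(0,1/\bar M).
$$

If $d_i=0$, then $H_M(s)\le N_{ii}(s)\to0$ as $s\to\infty$, and any $\bar M>0$ works. If $d_i>0$, then

$$
\liminf_{s\to\infty}H_M(s)\ge\lim_{s\to\infty}\frac1{B_{ii}(s)}\ge\frac1{d_i^{-1}+\sum_j\hat d_j+2},
$$

and we choose $\bar M$ larger than the last denominator. In both cases $H_M$ is nonconstant for every $M\in[1,2]$.

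**Step 4:** Integrate the form $\frac12c^2\sigma(M)\,dM-c\,m(M)\,dc$ around the square with successive corners $(M,c)=(1,2),(2,2),(2,1),(1,1)$. The result is

$$
\tfrac32\int_1^2(\sigma+m')\,dM>0.
$$

Choose points $(M^{(k)},c^{(k)})$, $k=1,\dots,q$, around the square so finely that the right-endpoint Riemann sum $\Gamma$ of this integral is positive.

For $\ell\ge1$, let $f_k$ be the cost with parameters $(M^{(k)},\ell c^{(k)})$, with indices taken modulo $q$. Given any payment rule, let $g_k$ be the gain of $f_k$ from mimicking $f_{k+1}$. The payments cancel around the cycle, so

$$
\sum_kg_k=\sum_k\langle f_{k+1}-f_k\rangle_{f_{k+1}}=\ell^2\Gamma+O(\ell).
$$

The error term comes from the free response. For large $\ell$, some $g_k$ is therefore at least $\ell^2\Gamma/(2q)$.

For each $k$, the optimal decision is nonzero and proportional to $\ell$, and a multiplier can be chosen proportional to $\ell$. Thus $V_0\to\infty$ and $V_0=O(\ell^2)$, which proves (ii).

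The argument applies to every function $P$, so (4) fails. The last assertion of the theorem follows from Lemma 1. ∎

## B Proof of Theorem 3

### B.1 Preliminary Definitions

Suppose that (4) holds on $\mathcal F$. We use the following observation twice.

Let $h$ be smooth and vanish near $\theta^*(f)$. Perturb $f$ by finitely many linear or compactly supported smooth functions, with small coefficients. The optimum depends continuously on the coefficients. By (b), there is a common time after which all the perturbed trajectories avoid the support of $h$. Thus $\langle h\rangle$ is an integral over a fixed finite interval, and by (a) it is a $C^\infty$ function of the coefficients.

For $a\in\mathbb R^n$, define

$$
f_a(\theta)=\tfrac12|\theta|^2-a^T\theta,\qquad \Theta(t,a)=\theta^{f_a}(t),
$$

$$
\Omega=\{(t,a):t>0,\ \det\partial_a\Theta(t,a)\ne0\}.
$$

The map $\Theta$ is smooth and $\Omega$ is open. Superscripts $1$ and $p$ below denote coordinates.

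### B.2 Proof

Step 1 is the Riccati argument. Steps 2 and 3 use it to show that $\partial_t\Theta=0$ on $\Omega$, and Step 4 contradicts convergence.

**Step 1:** Let $f\in\mathcal F$, and let $\eta\in C_c^\infty(\mathbb R^n)$ vanish on the whole trajectory $\theta^f$ and near $\theta^*(f)$. We claim that

$$
\partial_b\langle\eta\rangle_{f+b\eta}\big|_{b=0}=0. \tag{11}
$$

For small $(b,M)$, the cost $f+b\eta+\frac12M\eta^2$ belongs to $\mathcal F$. Write $U(b,M)$ for its value in (4). By Lemma 1 and Section B.1, $U$ is smooth near the origin, with

$$
\partial_bU=\langle\eta\rangle,\qquad \partial_MU=\tfrac12\langle\eta^2\rangle.
$$

When $b=0$, this cost has the same value and gradient as $f$ along $\theta^f$. By uniqueness for (5), the trajectory is unchanged.

Let $\delta x$ and $\delta\theta$ be the derivatives of the solution with respect to $b$ at $b=0$, and put $y_M=\nabla\eta(\theta^f)^T\delta\theta$. Since $\eta(\theta^f)=0$, the measured value has derivative $\nabla f^T\delta\theta$. The measured gradient has derivative $\nabla^2f\,\delta\theta+(1+My_M)\nabla\eta$. Consequently

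$$
\dot{\delta x}=A(t)\,\delta x+B(t)(1+My_M),\qquad y_M=C(t)\,\delta x,\qquad \delta x(0)=0. \tag{12}
$$

The matrices $A,B,C$ are continuous and independent of $M$, and $C(t)=0$ for large $t$.

The linear equation (12) defines $y_M$ for every complex $M$, and its solution is entire in $M$. Thus

$$
m(M)=\int_0^\infty e^{-rt}y_M\,dt,\qquad \sigma(M)=\int_0^\infty e^{-rt}y_M^2\,dt
$$

are entire functions. For small real $M$, we have $\partial_b^2U(0,M)=m(M)$ and $\partial_b^2\partial_MU(0,M)=\sigma(M)$. So $m'=\sigma$ near zero, and by analyticity everywhere. The Cauchy–Schwarz inequality now gives

$$
m'(M)\ge r\,m(M)^2\qquad\text{for all }M\in\mathbb R.
$$

If $m(0)>0$, then $m$ stays positive for $M\ge0$ while $(1/m)'\le-r$, which is impossible. If $m(0)<0$, the same contradiction arises for $M\le0$. Hence $m(0)=0$, which is (11).

**Step 2:** Suppose that $\partial_t\Theta(t_0,a_0)\ne0$ at some $(t_0,a_0)\in\Omega$. We describe the nearby trajectories, allowing for the possibility that they retrace themselves.

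Relabel the coordinates so that $\partial_t\Theta^1(t_0,a_0)\ne0$. By Sard's theorem, we may move $t_0$ slightly so that $s_0=\Theta^1(t_0,a_0)$ is a regular value of $\Theta^1(\cdot,a_0)$. We may also assume that $s_0$ differs from the initial and limiting values of this function.

The equation $\Theta^1(t,a_0)=s_0$ then has finitely many solutions $t_0,\dots,t_k$, all positive. By the implicit function theorem and (b), the equation $\Theta^1(t,a)=s$ has exactly $k+1$ solutions $t_l(s,a)$ for $(s,a)$ near $(s_0,a_0)$, and these are smooth. Put

$$
g_l(s,a)=\Theta(t_l(s,a),a).
$$

Restrict to an open box $S\times D$ on which $(t_0(s,a),a)\in\Omega$ and the first coordinate of $\theta^*(f_a)$ lies outside $S$. For $a\in D$, the part of the trajectory in the slab $\{\theta^1\in S\}$ is the union of the curves $g_l(\cdot,a)$.

Each set $\{g_l=g_0\}$ is relatively closed, so its boundary is nowhere dense. Pass to a smaller box that avoids these finitely many boundaries. On it, each $g_l$ is either identically equal to $g_0$ or nowhere equal to it.

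Near $(t_0(s,a),a)$ we have $\Theta(t,a)=g_0(\Theta^1(t,a),a)$. If $\partial_ag_0$ vanished at $(s,a)$, then $\partial_a\Theta$ would have rank at most one at a point of $\Omega$. This is impossible because $n\ge2$. After shrinking the box again, there are therefore a coordinate $p$ and a direction $e\in\mathbb R^n$ such that

$$
\partial_ag_0^p(s,a)\,e>0\qquad\text{on }S\times D. \tag{13}
$$

**Step 3:** The function $a\mapsto U(f_a)$ is concave. A concave function of one variable has a second-order expansion at almost every point. We can thus choose $a_1\in D$ and $\Lambda>0$ such that, for small $\alpha$,

$$
U(f_{a_1+\alpha e})+U(f_{a_1-\alpha e})-2U(f_{a_1})\ge-\Lambda\alpha^2. \tag{14}
$$

Choose $s_1\in S$ and a closed ball centered at $g_0(s_1,a_1)$ inside the slab. Make the ball so small that, for $a$ near $a_1$, it misses every curve $g_l(\cdot,a)$ that differs from $g_0(\cdot,a)$. Let $\chi\ge0$ be smooth, supported in the ball and positive at its center. Define

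$$
\eta(\theta)=\chi(\theta)\big(\theta^p-g_0^p(\theta^1,a_1)\big).
$$

This function satisfies the assumptions of Step 1 for $f=f_{a_1}$.

For $a$ near $a_1$, every trajectory point in the ball lies on $g_0(\cdot,a)$. At such points,

$$
\eta(\Theta)=\chi(\Theta)\big(g_0^p(\Theta^1,a)-g_0^p(\Theta^1,a_1)\big).
$$

By (13), it follows that

$$
\beta:=\partial_\alpha\langle\eta\rangle_{f_{a_1+\alpha e}}\big|_{\alpha=0}
=\int_0^\infty e^{-rt}\chi(\Theta)\,\partial_ag_0^p(\Theta^1,a_1)e\,dt>0.
$$

Let $u(\alpha,b)=U(f_{a_1+\alpha e}+b\eta)$. By Lemma 1, Section B.1 and (11),

$$
\partial_bu=\langle\eta\rangle=\beta\alpha+O(\alpha^2+b^2).
$$

Integrating in $b$ and using (14) gives

$$
u(\alpha,b)+u(-\alpha,-b)-2u(0,0)\ge-\Lambda\alpha^2+2\beta\alpha b-O(|\alpha|^3+|b|^3).
$$

For $b=\Lambda\alpha/\beta$ and small $\alpha\ne0$, the right side is positive. This contradicts the concavity of $u$. Hence $\partial_t\Theta=0$ on $\Omega$.

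**Step 4:** Since $\Omega$ is open, $\partial_t\partial_a\Theta=0$ there as well. So $(\det\partial_a\Theta)^2$ has zero time derivative everywhere. It vanishes at $t=0$, because $\Theta(0,a)=Y(0,x_0)$. Thus $\det\partial_a\Theta\equiv0$, and by Sard's theorem the image of $\Theta(t,\cdot)$ has measure zero for every $t$.

Put $a(y)=y+\sum_{l\ne i}\nabla F_l(y)$, so that $\theta^*(f_{a(y)})=y$. By (b), for large $t$,

$$
|\Theta(t,a(y))-y|\le\tfrac12\qquad\text{whenever }|y|\le1.
$$

For $|v|\le\frac12$, the continuous map $y\mapsto v+y-\Theta(t,a(y))$ sends the unit ball into itself. At a Brouwer fixed point, $\Theta(t,a(y))=v$. The image of $\Theta(t,\cdot)$ therefore contains a ball, which is a contradiction.

Thus (4) fails, and Lemma 1 completes the proof. ∎

## C Proof of Theorem 4

### C.1 Preliminary Definitions

For $\varepsilon=0$, the solution is the resolvent $z(t)=(I+d(t)T)^{-1}z_0$. For $\varepsilon>0$ we use [21, Theorem 2.2]. It states that, for a maximal monotone $A$, a constant $\gamma>0$ and $z_0\in\operatorname{dom}A$, the inclusion $\dot z\in-A(z)-\frac\gamma t(z-z_0)$ has a unique absolutely continuous solution starting from $z_0$. We take $A=\sqrt2\,T/\varepsilon$ and $\gamma=1/\varepsilon$.

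In Steps 1–3, translate the coordinates so that $z_0=0$, and put $Z(t)=z(t)/t$. Then (8) becomes

$$
u:=-\frac{Z+\varepsilon\dot z}{\sqrt2}\in T(z). \tag{15}
$$

Relations involving derivatives hold almost everywhere. Terms multiplied by $\varepsilon$ are absent when $\varepsilon=0$.

We use one scalar estimate. If $y\ge0$ is locally absolutely continuous and bounded near zero, $C\ge0$ and $\alpha\in\{-1,0,1\}$, then

$$
\tfrac12\varepsilon t\,(y^2)'+y^2\le Ct^\alpha y\quad\Longrightarrow\quad y\le\frac{Ct^\alpha}{1+\varepsilon\alpha}. \tag{16}
$$

For $\varepsilon>0$, integrate $(t^{1/\varepsilon}y)'\le(C/\varepsilon)\,t^{1/\varepsilon+\alpha-1}$. For $\varepsilon=0$, the implication is immediate and requires no regularity.

### C.2 Proof

Step 1 proves (i), Steps 2 and 3 prove (ii), and Step 4 proves (iii).

**Step 1:** Monotonicity between (15) and the least-norm element of $T(0)$ gives the hypothesis of (16) with $y=|z|$, $\alpha=1$ and $C=\sqrt2\operatorname{res}(z_0)$. Monotonicity between (15) and $0\in T(z^*)$ gives

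$$
\tfrac12\varepsilon t\,\big(|z-z^*|^2\big)'+|z-z^*|^2\le-(z^*)^T(z-z^*), \tag{17}
$$

so $|z-z^*|\le R$ by (16). Together these yield

$$
|Z(t)|\le\min\{\sqrt2\operatorname{res}(z_0),\ 2R/t\}. \tag{18}
$$

For $h>0$, let $\Delta(t)=z(t+h)-z(t)$. We have $t\big(Z(t+h)-Z(t)\big)=\Delta-hZ(t+h)$. Monotonicity between the times $t$ and $t+h$ therefore gives

$$
\tfrac12\varepsilon t\,(|\Delta|^2)'+|\Delta|^2\le h\,Z(t+h)^T\Delta. \tag{19}
$$

By (16) and (18),

$$
\frac{|\Delta(t)|}{h}\le\min\Big\{\sqrt2\operatorname{res}(z_0),\ \frac{2R}{(1-\varepsilon)t}\Big\}. \tag{20}
$$

Thus $z$ is Lipschitz, and $|\dot z|$ obeys the same bound. Substituting in (15) gives the residual estimate for almost every $t$. It holds for all $t>0$ because $\operatorname{res}$ is lower semicontinuous.

Every cluster point of $z$ is consequently a KKT point. Since $z^*$ is the projection of $0$ onto the convex set of KKT points, the right side of (17) has upper limit at most zero. It follows that $z\to z^*$. This is immediate for $\varepsilon=0$, and follows for $\varepsilon>0$ by integrating (17) with the factor $t^{2/\varepsilon}$.

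**Step 2:** By (18) and (20), both $Z$ and $\dot z$ belong to $L^2$. Integration by parts gives

$$
\int_0^\infty Z^T\dot z\,dt=\int_0^\infty\frac{(|z|^2)'}{2t}\,dt=\tfrac12\|Z\|^2. \tag{21}
$$

Integrate (19) over $(0,\infty)$, using integration by parts on its first term. The boundary terms vanish by (20). Divide by $h^2$ and let $h\to0$. Dominated convergence and (21) give

$$
(2-\varepsilon)\|\dot z\|^2\le\|Z\|^2. \tag{22}
$$

Combining (15), (21) and (22),

$$
J(z)\le\|\dot z\|^2+\tfrac12\|Z+\varepsilon\dot z\|^2
=\Big(1+\frac{\varepsilon^2}2\Big)\|\dot z\|^2+\frac{1+\varepsilon}2\|Z\|^2
\le\frac{4+\varepsilon}{2(2-\varepsilon)}\|Z\|^2. \tag{23}
$$

**Step 3:** We compare $Z$ with an arbitrary control. The use of Hardy's inequality here is borrowed from the trace method of interpolation theory; see [23] for interpolation classes of monotone operators.

Let $\zeta$ be admissible in (9), with $J(\zeta)<\infty$. Put $W(t)=\zeta(t/\sqrt2)/t$, and let $v(t)$ be the least-norm element of $T(\zeta(t/\sqrt2))$. Hardy's inequality states that $\int_0^\infty|\zeta(s)/s|^2ds\le4\|\dot\zeta\|^2$. With a change of variables, it gives

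$$
\|W\|^2+2\|v\|^2\le2\sqrt2\,J(\zeta). \tag{24}
$$

Monotonicity between $(z,u)$ and $(tW,v)$ reads $(Z+\varepsilon\dot z+\sqrt2v)^T(Z-W)\le0$. Also,

$$
2(Z+\sqrt2v)^T(Z-W)=|Z|^2-|W|^2-2|v|^2+|Z-W+\sqrt2v|^2.
$$

Hence

$$
|Z|^2+2\varepsilon Z^T\dot z\le|W|^2+2|v|^2+2\varepsilon W^T\dot z.
$$

Integrate this inequality and use (21). By (22),

$$
2\|W\|\|\dot z\|\le\frac{\|W\|^2}{2-\varepsilon}+\|Z\|^2.
$$

The terms $\varepsilon\|Z\|^2$ then cancel, leaving

$$
\|Z\|^2\le\frac2{2-\varepsilon}\big(\|W\|^2+2\|v\|^2\big).
$$

Combining this with (23) and (24), and taking the infimum over $\zeta$, proves (ii).

**Step 4:** Return to the original coordinates. When the other agents obey, agent $i$ has running cost $(F+\Pi_t)(\theta(t))$. Under any deviation, this is at least $\min(F+\Pi_t)$. It remains to bound the excess over this minimum under obedience.

Define

$$
L_t(\theta,\lambda)=L(\theta,\lambda)+\frac{|\theta-\theta_0|^2-|\lambda-\lambda_0|^2}{2d(t)}.
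$$

This function is strongly convex in $\theta$ and strongly concave in $\lambda$, with modulus $1/d(t)$. It satisfies $F+\Pi_t=\max_{\lambda\in K}L_t$. By (8), its saddle operator $T(z)+(z-z_0)/d(t)$ contains $-\varepsilon\dot z/\sqrt2$ along the obedient run. Weak duality, followed by the strong convexity and concavity inequalities, gives

$$
\begin{aligned}
(F+\Pi_t)(\theta)-\min(F+\Pi_t)
&\le\max_{\lambda'\in K}L_t(\theta,\lambda')-\min_{\theta'}L_t(\theta',\lambda)\\
&\le\frac{d(t)}2\cdot\frac{\varepsilon^2|\dot z|^2}2=\frac{\varepsilon^2t\,|\dot z|^2}{2\sqrt2}.
\end{aligned}
$$

By Step 1, the obedient running cost is $O(1+t)$, so its discounted integral is finite. We have $te^{-rt}\le1/(2r)$, and (ii) gives $J(z)\le4\sqrt2\,J^*$ for $\varepsilon\le\frac12$. The gain from any deviation is therefore at most

$$
\frac{\varepsilon^2}{2\sqrt2}\int_0^\infty te^{-rt}|\dot z|^2dt\le\frac{\varepsilon^2J(z)}{4\sqrt2\,r}\le\frac{\varepsilon^2J^*}{r}.
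$$

For $\varepsilon=0$, the obedient decision minimizes $F+\Pi_t$ at every time. The algorithm is thus incentive compatible, and it is optimal for the operating cost with $E=\int_0^\infty e^{-rt}\Pi_t(\theta)\,dt$. ∎
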